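# Filter Accuracy for the Partially Observed Lorenz '63 Model Without Frequent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy theorems for filtering a chaotic system from a few prescribed observables usually require the time $h$ between observations to be small. We remove this requirement for a class of analytic flows. Suppose that the flow is detectable from continuous observations in a compact subanalytic trapping region, and that its ergodic measures there are hyperbolic. Then, for all $h$ outside a discrete set, cycled 4DVAR tracks every signal in the region, with asymptotic mean square error of the order of the noise variance. The filter uses a sufficiently long window, variance inflation and exact minimization. For the Lorenz '63 attractor at the classical parameters, with only $x$ observed, every exceptional $h$ is a rational multiple of the period of a periodic orbit. For all other $h$, finitely many samples of $x$ embed the entire attractor. Exceptions do occur: if $h$ is a multiple of half a period, then no filter is accurate for all signals.

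## 1. Introduction

A filter estimates the state of a dynamical system from partial, noisy observations as they arrive. It is called *accurate* if it forgets its initial error and thereafter stays at a distance from the signal comparable with the noise. In a chaotic system, errors grow between observations, and the data must correct them in the unobserved variables too. It is therefore natural to ask how often the system has to be observed.

Law, Shukla and Stuart [16] proved that 3DVAR with variance inflation is accurate for the Lorenz '63 model when only $x$ is observed. Their proof builds on the synchronization estimates of Hayden, Olson and Titi [12], and it needs the observation interval $h$ to lie below a threshold $h_c$. The theory has since been extended to Lorenz '96 [15], to the optimal filter [20, 22] and to ensemble Kalman filters [23]. For the Lorenz models, these results again take $h$ small. For the Navier–Stokes equations a longer interval can be offset by observing more modes [9, 12], but this is not possible when the observation operator is prescribed. The recent study [13] of infrequent, sparse data concerns the extension of a finite predictability horizon.

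The restriction is severe. At the classical parameters the threshold in [16] cannot exceed $0.01$ (see section 5), whereas numerical studies use intervals such as $0.25$ [17]. We show that it is a restriction on the algorithm, and that the data contain enough information at all but a discrete set of intervals.

Theorem 3.3 treats analytic flows in any dimension, on a compact subanalytic trapping region. If the flow is detectable in continuous time and its ergodic measures are hyperbolic, then accurate filtering is possible for all but finitely many $h$ in each bounded interval. The error bound is uniform over signals. This is a nonlinear counterpart of the sampling theorem of Kalman, Ho and Narendra [14]. Preservation of nonlinear observability for small $h$ is studied in [2].

Theorem 4.1 locates the obstruction for the classical Lorenz attractor with $x$ observed. At any given $h$, everything lost by sampling is due to finitely many periodic orbits whose periods are commensurate with $h$. If there are none, then filtering is accurate and the delay coordinates of $x$ embed the whole attractor. The usual embedding theorems do not give this conclusion, because they perturb the observable or the dynamics [1, 19, 24, 27], or choose the observation times independently of each other [26].

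The argument rests on one observation. An ambiguity in the data which persists as $h$ varies creates a shear along the flow direction. Hyperbolicity allows such a shear only if the ambiguity is already present in continuous time. Analytic geometry then turns this local statement into a finiteness statement. Our use of analytic finiteness properties is in the spirit of Sontag [26]. The passage from a squeezing inequality to accuracy is familiar from [22] and from moving horizon estimation [21, 25].

Section 2 describes the inverse problem, the Lorenz model and the filter. Section 3 proves the general accuracy theorem, and section 4 analyses the Lorenz model. Section 5 gives examples showing the limits of the theory, and section 6 concludes.

## 2. Set-Up

### 2.1. Inverse Problem

Consider
$$\frac{du}{dt}=F(u),\qquad u\in\mathbb R^d,$$
where $F$ is real analytic and all solutions exist for positive time. Write $\Psi_t$ for the solution operator. Let $U$ be a compact set with $\Psi_t(U)\subset U$ for $t\ge0$. Given $h>0$, put $f=\Psi_h$. The signal and the data are
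$$v_k=f^k(v_0),\qquad \mathsf y_k=Hv_k+\epsilon\xi_k\quad(k\ge1).$$
Here $v_0\in U$ is unknown, $H:\mathbb R^d\to\mathbb R^q$ is linear, and the $\xi_k$ are independent $N(0,I)$ variables. If $v_0$ is drawn from a prior on $U$, independently of the noise, then the *optimal filter* is $\mathbb E[v_k\mid \mathsf y_1,\dots,\mathsf y_k]$.

All measures below are Borel probability measures. An ergodic measure of the flow is *hyperbolic* if it is the point mass at a hyperbolic equilibrium, or if it is not a point mass and has zero as a simple Lyapunov exponent. We call $E\subset(0,\infty)$ *discrete* if $E\cap(0,h_1]$ is finite for every $h_1$.

### 2.2. Forward Model: Lorenz '63

Our main example is
$$\dot x=\alpha(y-x),\qquad \dot y=rx-y-xz,\qquad \dot z=xy-bz,\tag{2.1}$$
with $(\alpha,b,r)=(10,\tfrac83,28)$ and $H=(1,0,0)$. This differs from the form in [16] by a translation of $z$. The eigenvalues at the origin are $-b$ and $\lambda_\pm=(-11\pm\sqrt{1201})/2$. We use the following known facts, which rest on Tucker's computer-assisted theorem.

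**Properties 2.1.**

1. ([28, 18]; see also [5].) Equation (2.1) has a compact transitive attractor $\Lambda$. It contains periodic orbits, and its only equilibrium is the origin. Over $\Lambda$ there is a continuous invariant dominated splitting $E^s\oplus E^{cu}$. The line $E^s$ is uniformly contracted. The plane $E^{cu}$ contains $F$, and area in it is uniformly expanded.
2. ([4, Theorem 4.2].) A neighbourhood of $\Lambda$ has a topological foliation by smooth curves, tangent to a continuous extension of $E^s$. Points on the same leaf approach each other exponentially fast.
3. ([6, Theorems B and C].) There is an ergodic measure $\mu$ with support $\Lambda$ such that the set $\mathcal G$ of points whose forward time averages converge to $\mu$ has full Lebesgue measure in the basin of attraction of $\Lambda$.
4. ([3, Theorem 1.1].) The flow is mixing for $\mu$. In particular, $\mu$ is ergodic for every $\Psi_h$ with $h>0$.

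By (1), every ergodic measure on $\Lambda$, apart from the point mass at the origin, has one negative, one zero and one positive exponent. Thus all ergodic measures are hyperbolic, and there are countably many periodic orbits. The $z$-axis meets $\Lambda$ only at the origin, since its other orbits are unbounded in backward time.

For the Lorenz model, $U$ will be any compact, subanalytic, forward invariant neighbourhood of $\Lambda$ in its basin of attraction. Every compact subset of the basin lies in such a set. Indeed, let $W$ be a finite union of closed balls in the basin whose interior contains that subset and $\Lambda$. Choose $t_0$ with $\Psi_t(W)\subset W$ for $t\ge t_0$, and take $U=\bigcup_{0\le t\le t_0}\Psi_t(W)$.

### 2.3. Cycled 4DVAR

Fix a window length $N$, a parameter $\eta>0$ and arbitrary initial guesses $m_0,\dots,m_{N-1}\in\mathbb R^d$. For $k\ge N$ define
$$J_k(u)=\eta|u-m_{k-N}|^2+\sum_{j=1}^N|\mathsf y_{k-N+j}-Hf^j(u)|^2,$$
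and set
$$m_k=f^N(\hat u_k),\qquad \hat u_k\in\operatorname*{argmin}_{u\in U}J_k(u).\tag{2.2}$$
Any measurable choice of minimizer is allowed. Up to a constant factor, $J_k$ is the strong constraint 4DVAR functional with background covariance $\eta^{-1}\epsilon^2I$ and observation covariance $\epsilon^2I$. These are the covariances used in [16], and small $\eta$ again corresponds to variance inflation.

The associated delay map is
$$\mathcal D_N(u)=\bigl(Hf(u),\dots,Hf^N(u)\bigr).$$

## 3. Analysis of Flows with Hyperbolic Measures

In subsection 3.1 we reduce accuracy to a qualitative property of noise-free data. In subsection 3.2 we establish that property for all $h$ outside a discrete set.

### 3.1. Preliminary Calculations

To treat finite and infinitesimal errors together, introduce the compact set
$$X=\{w=(u,e,s):\ u\in U,\ |e|=1,\ s\ge0,\ u+se\in U\}$$
and the normalized error
$$\delta_t(w)=\int_0^1D\Psi_t(u+\theta se)\,e\,d\theta .$$
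This equals $s^{-1}\bigl(\Psi_t(u+se)-\Psi_t(u)\bigr)$ if $s>0$, and $D\Psi_t(u)e$ if $s=0$. It is analytic in $(t,u,e,s)$ and never vanishes. The formula
$$\hat\Psi_t(w)=\bigl(\Psi_t(u),\ \delta_t(w)/|\delta_t(w)|,\ s|\delta_t(w)|\bigr)$$
defines a continuous semiflow on $X$, and
$$\delta_{t+t'}(w)=|\delta_t(w)|\,\delta_{t'}(\hat\Psi_tw).\tag{3.1}$$
The errors invisible to sampled data and to continuous data form the compact sets
$$X_h=\{w:H\delta_{kh}(w)=0\ \ \forall k\ge1\},\qquad X_0=\{w:H\delta_t(w)=0\ \ \forall t\ge0\}.$$
Both are forward invariant under $\hat\Psi_h$, and $X_0\subset X_h$.

We say that the flow is *detectable in continuous time* if $\delta_t(w)\to0$ for every $w\in X_0$. This means that solutions with identical continuous observations converge to each other, and likewise for the linearized equation. We call $h$ *admissible* for $U$ if for each $w\in X_h$ there is an $n\ge1$ with $|\delta_{nh}(w)|<\frac12$.

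**Proposition 3.1.** *Let $U$ be compact and forward invariant, and let $h$ be admissible. There are $N$ and $\eta_c>0$ such that, for all $\eta\in(0,\eta_c]$, $\epsilon\ge0$, $v_0\in U$ and $k\ge N$, the filter (2.2) satisfies*
$$\mathbb E|m_k-v_k|^2\le\frac12\,\mathbb E|m_{k-N}-v_{k-N}|^2+\frac{Nq\epsilon^2}{2\eta}.\tag{3.2}$$
*Hence*
$$\limsup_{k\to\infty}\ \sup_{v_0\in U}\mathbb E|m_k-v_k|^2\le\frac{Nq\epsilon^2}{\eta}.\tag{3.3}$$
*For every prior on $U$, the asymptotic mean square error of the optimal filter is at most $Nq\epsilon^2/\eta_c$.*

*Proof.* For each $w\in X$ there are $n\ge1$ and $L_0\ge0$ with
$$|\delta_{nh}(w)|<\frac12+L_0\sum_{j=1}^n|H\delta_{jh}(w)|.$$
For $w\in X_h$ this is admissibility. For other $w$, choose $n$ with $H\delta_{nh}(w)\ne0$ and take $L_0$ large. The inequality persists near $w$. By compactness we may therefore use a single $L_0$, and take $n\le n_0$ for a fixed $n_0$.

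Multiplying by $s$, we find that each pair $u,u'\in U$ has an $n\le n_0$ with
$$|f^nu-f^nu'|\le\tfrac12|u-u'|+L_0\sum_{j=1}^n|Hf^ju-Hf^ju'|.$$
Apply this on consecutive blocks until fewer than $n_0$ of $N$ steps remain. There are at least $N/n_0-1$ blocks. If $M$ is a Lipschitz constant on $U$ for $f^0,\dots,f^{n_0}$, then
$$|f^Nu-f^Nu'|\le M2^{1-N/n_0}|u-u'|+ML_0\sum_{j=1}^N|Hf^ju-Hf^ju'|.$$
For $N$ large we obtain, with some $L>0$, the squeezing inequality
$$|f^Nu-f^Nu'|\le\tfrac14|u-u'|+L|\mathcal D_Nu-\mathcal D_Nu'|.\tag{3.4}$$

Put $\eta_c=1/(16L^2)$, and write $v=v_{k-N}$ and $\hat u=\hat u_k$. By (3.4) and the triangle inequality,
$$|m_k-v_k|\le\frac{\sqrt\eta\,|\hat u-v|+|\mathcal D_N\hat u-\mathcal D_Nv|}{4\sqrt\eta}\le\frac{\sqrt{2J_k(\hat u)}+\sqrt{2J_k(v)}}{4\sqrt\eta}.$$
Since $J_k(\hat u)\le J_k(v)$,
$$|m_k-v_k|^2\le\frac{J_k(v)}{2\eta}=\frac12|m_{k-N}-v_{k-N}|^2+\frac{\epsilon^2}{2\eta}\sum_{j=1}^N|\xi_{k-N+j}|^2 .$$
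Taking expectations gives (3.2), and iteration gives (3.3). The last assertion holds because the conditional mean minimizes mean square error. ∎

We shall use four standard facts.

**Properties 3.2.**

1. ([11].) A family of functions, each analytic near a compact box, has a finite subfamily with the same common zeros in that box.
2. ([8, 10].) Bounded subanalytic sets are closed under finite unions, intersections, differences, products and projections, and under intersection with the zero set of a function analytic near their closure. They are locally connected. In $\mathbb R$ they are finite unions of points and intervals.
3. ([8, 10].) Let $Z\subset\mathbb R^n\times\mathbb R$ be compact and subanalytic. For all but finitely many $t$, each point of $Z$ with last coordinate $t$ lies on a $C^1$ curve in $Z$ whose velocity there has last coordinate $1$.
4. (Oseledets' theorem [7].) Consider a continuous invertible matrix cocycle over a compact, invertible, ergodic system. A measurable family of subspaces which is mapped into itself has almost everywhere constant dimension. It is therefore invariant, and it is the direct sum of its intersections with the Oseledets spaces.

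For (3), partition $Z$ into finitely many subanalytic manifolds. The critical values of the last coordinate on each of them form a bounded subanalytic null set, which is finite. Property (4) applies below because our maps are injective, and so are homeomorphisms on the supports of their invariant measures.

### 3.2. Accuracy Theorem

**Theorem 3.3.** *Let $F$ be analytic, and let $U$ be compact, subanalytic and forward invariant. Assume that the flow is detectable in continuous time, and that every ergodic measure of the flow in $U$ is hyperbolic. Then every $h>0$ outside a discrete set is admissible. For all such $h$, cycled 4DVAR and the optimal filter satisfy the accuracy bounds of Proposition 3.1.*

*Proof.* Fix $h_1>0$. We show that all but finitely many $h\le h_1$ are admissible.

*Step 1: reduction to invariant measures.* Put $a=\log|\delta_h|$, a continuous function on $X$. By (3.1), its Birkhoff sums under $\hat\Psi_h$ are $\log|\delta_{nh}|$. If $h$ is not admissible, these sums are bounded below along some orbit in $X_h$. Take a limit of the empirical measures of that orbit, and then a suitable ergodic component. This gives a $\hat\Psi_h$-ergodic measure $\hat\nu$ on $X_h$ with $\int a\,d\hat\nu\ge0$.

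On the other hand, each point of $X_0$ has $|\delta_{nh}|<\frac12$ for some $n$. By compactness and (3.1), $|\delta_{nh}|$ decays exponentially and uniformly on $X_0$. Thus $a$ has negative integral for every invariant measure on $X_0$.

It now suffices to prove that, for all but finitely many $h\le h_1$, every $\hat\Psi_h$-ergodic measure $\hat\nu$ on $X_h$ is carried by $X_0$. By ergodicity, either $s>0$ almost everywhere or $s=0$ almost everywhere.

*Step 2: the case $s>0$.* The image $\nu$ of $\hat\nu$ under $w\mapsto(u,u+se)$ is ergodic for $f\times f$. Apply Lemma 3.4 below, with $n=2$, to the ideal generated by the components of
$$\varphi_k(u,u',h)=H\Psi_{kh}(u')-H\Psi_{kh}(u),\qquad k\ge1.$$
Its hypothesis holds because $\varphi_k\circ\Theta=\varphi_{k+1}$. For all but finitely many $h$, and for $(u,u')\in\operatorname{supp}\nu$, the lemma shows that $t\mapsto H\Psi_t(u')-H\Psi_t(u)$ vanishes to infinite order at $t=h$. This function is analytic, so it vanishes identically. Hence $\hat\nu(X_0)=1$.

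*Step 3: the case $s=0$.* Let $O(u,h)$ be the matrix with block rows $HD\Psi_{kh}(u)$, $k\ge1$, and let $K_h(u)$ be its kernel. Let $K_0(u)$ be the common kernel of the $HD\Psi_t(u)$, $t\ge0$. The $u$-marginal $\sigma$ of $\hat\nu$ is $f$-ergodic. Since $Df(u)K_h(u)\subset K_h(fu)$, the rank of $O(u,h)$ has a $\sigma$-almost everywhere constant value $\rho$, and $\rho<d$.

Consider the ideal generated by the minors of $O$ of order $\rho+1$. The matrix $O(\Psi_hu,h)$ is obtained from $O(u,h)$ by deleting the first block row and multiplying on the right by $D\Psi_h(u)^{-1}$. By the Cauchy–Binet formula, the ideal satisfies the hypothesis of Lemma 3.4 with $n=1$. We discard the finitely many exceptional $h$ for each of the $d$ possible values of $\rho$.

For $u\in\operatorname{supp}\sigma$, all $h$-derivatives of these minors then vanish at $(u,h)$. By analyticity, $\dim K_{h'}(u)\ge d-\rho$ for every $h'>0$. The spaces $K_{1/j!}(u)$ decrease to $K_0(u)$ as $j\to\infty$, so $\dim K_0(u)\ge d-\rho$. Since $K_0(u)\subset K_h(u)$, the two spaces agree $\sigma$-almost everywhere. Again $\hat\nu(X_0)=1$. ∎

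It remains to prove the lemma, which is where hyperbolicity enters. For $n\in\{1,2\}$, let $\Phi_t$ act by $\Psi_t$ on each factor of $(\mathbb R^d)^n$. Let $V$ be its generator, regarded also as a differential operator, and put
$$\Theta(\mathbf u,h)=(\Phi_h\mathbf u,h).$$
Let $\mathcal O$ be the ring of real functions on $(\mathbb R^d)^n\times[0,\infty)$ which extend analytically to a neighbourhood of that set. Put $\mathcal V=\{V\}$ if $n=2$, and $\mathcal V=\{V,\partial_h\}$ if $n=1$.

**Lemma 3.4.** *Assume the hypotheses of Theorem 3.3. Let $\mathcal I\subset\mathcal O$ be an ideal with $\mathcal I\circ\Theta\subset\mathcal I$. For all but finitely many $h\in(0,h_1]$ the following holds. If $\nu$ is a $\Phi_h$-ergodic measure on $U^n$ and $\mathcal I$ vanishes on $\operatorname{supp}\nu\times\{h\}$, then so does $D_1\cdots D_j\varphi$, for all $j$, all $\varphi\in\mathcal I$ and all $D_i\in\mathcal V$.*

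*Proof.* Let $\mathcal I_0=\mathcal I$, and let $\mathcal I_{j+1}$ be generated by $\mathcal I_j$ and the functions $D\varphi$ with $D\in\mathcal V$ and $\varphi\in\mathcal I_j$. The identities
$$(V\varphi)\circ\Theta=V(\varphi\circ\Theta),\qquad(\partial_h\varphi)\circ\Theta=(\partial_h-V)(\varphi\circ\Theta)$$
show inductively that $\mathcal I_j\circ\Theta\subset\mathcal I_j$.

Let $Z_j$ be the zero set of $\mathcal I_j$ in $U^n\times[0,h_1]$. By Properties 3.2(1) and (2), these sets are compact and subanalytic, and the sequence $Z_j$ is eventually constant. We discard the finitely many $h$ excluded by Property 3.2(3) for some $Z_j$.

Suppose that $\operatorname{supp}\nu\times\{h\}\subset Z_j$. We prove the same inclusion for $Z_{j+1}$, and the lemma then follows by induction. For $\mathbf u\in\operatorname{supp}\nu$ define
$$T(\mathbf u)=\bigcap_{\varphi\in\mathcal I_j}\ker d\varphi(\mathbf u,h)\subset\mathbb R^{nd}\times\mathbb R .$$
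By the choice of $h$, this space contains a vector with last coordinate $1$. Since $\mathcal I_j\circ\Theta\subset\mathcal I_j$, the family $T$ is mapped into itself by the cocycle
$$D\Theta(\zeta,\tau)=\bigl(D\Phi_h(\mathbf u)\zeta+\tau V(\Phi_h\mathbf u),\ \tau\bigr).$$

We next identify the Oseledets space of exponent zero. Each marginal of $\nu$ is $f$-ergodic. Its average under the flow over $[0,h]$ is ergodic for the flow, and hence hyperbolic. Lyapunov exponents are constant along orbits. Thus a marginal concentrated at an equilibrium contributes no zero exponent, while any other marginal contributes exactly the direction $F$ in its own factor.

Let $n'$ be the number of marginals of the second kind. Their flow vectors, together with $(0,1)$, form a basis of the zero space. In this basis the cocycle is the constant map
$$(\zeta,\tau)\mapsto(\zeta+\tau\mathbf 1,\ \tau),\qquad \zeta\in\mathbb R^{n'},\tag{3.5}$$
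where $\mathbf 1=(1,\dots,1)$ represents $V$.

Let $T^0(\mathbf u)$ be the intersection of $T(\mathbf u)$ with the zero space. All other Oseledets spaces lie in $\{\tau=0\}$. By Property 3.2(4), $T^0(\mathbf u)$ therefore contains a vector $(\zeta(\mathbf u),1)$ for almost every $\mathbf u$. By (3.5) and ergodicity, $T^0(\mathbf u)\cap\{\tau=0\}$ is almost everywhere a fixed subspace $P\subset\mathbb R^{n'}$. So $\zeta$ is a well defined measurable function with values in $\mathbb R^{n'}/P$, and
$$\zeta(\Phi_{kh}\mathbf u)=\zeta(\mathbf u)+k\mathbf 1\pmod P.$$
Poincaré recurrence forces $\mathbf 1\in P$. That is, $(V,0)\in T(\mathbf u)$ almost everywhere. If $n=1$, then $P=\mathbb R^{n'}$, and so $(0,1)\in T(\mathbf u)$ as well.

Hence $D\varphi(\mathbf u,h)=0$ almost everywhere, for all $D\in\mathcal V$ and $\varphi\in\mathcal I_j$. By continuity this holds on $\operatorname{supp}\nu$. ∎

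## 4. Analysis of the Lorenz '63 Model

We now work in the setting of subsection 2.2. Let $(x,y,z)$ and $(\tilde x,\tilde y,\tilde z)$ be the solutions starting at $u$ and $u+se$. The normalized error satisfies
$$\dot\delta_x=\alpha(\delta_y-\delta_x),\qquad \dot\delta_y=(r-\tilde z)\delta_x-\delta_y-x\delta_z,\qquad \dot\delta_z=\tilde y\delta_x+x\delta_y-b\delta_z.$$
If $\delta_x\equiv0$, then in turn $\delta_y\equiv0$, $\delta_z=\pm e^{-bt}$, $x\equiv0$ and $y\equiv0$. Therefore
$$X_0=\{(u,e,s)\in X:\ u\text{ lies on the }z\text{-axis},\ e=\pm(0,0,1)\},\tag{4.1}$$
and $|\delta_t|=e^{-bt}$ on $X_0$. So Theorem 3.3 applies. It also applies when only $y$ is observed, since $\delta_y\equiv0$ forces $\delta_x$, and then $\delta_z$, to decay.

For observations of $x$ we can identify the source of the exceptions. Call a periodic orbit of period $T$ *resonant* with $h$ if $h/T$ is rational. Write $W^s(\gamma)$ and $W^s(0)$ for the sets of points whose orbits converge to $\gamma$ and to the origin.

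**Theorem 4.1.** *Consider (2.1) at the classical parameters, with $H=(1,0,0)$ and $U$ as in subsection 2.2.*

*(i) For every $h>0$ there is a finite, possibly empty, family of resonant periodic orbits $\gamma_i\subset\Lambda$ with the following property. If $(u,e,s)\in X_h\setminus X_0$, then $u$ or $u+se$ lies in some $W^s(\gamma_i)$. In particular, $h$ is admissible for every compact subset of $U$ which is forward invariant under the flow and contains none of the $\gamma_i$.*

*(ii) The set $E=\{h>0:X_h\ne X_0\}$ is discrete. Each of its elements is a rational multiple of the period of a periodic orbit in $\Lambda$.*

*(iii) For $h\notin E$, the accuracy bounds of Proposition 3.1 hold on all of $U$.*

*(iv) For $h\notin E$ and all sufficiently large $N$, the map*
$$\mathcal D_N(u)=\bigl(x(\Psi_hu),\dots,x(\Psi_{Nh}u)\bigr)$$
*separates any two points of $U$ which are not both on the $z$-axis. It is an immersion at every point of $U$ off that axis. In particular, it maps $\Lambda$ homeomorphically onto its image.*

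*Proof.* Fix $h$, and let
$$B=\{u\in U:(u,e,s)\in X_h\text{ for some }e,s\}.$$
By Properties 3.2(1) and (2), $B$ is compact and subanalytic, and hence locally connected. Also $f(B)\subset B$. Lemma 4.3 gives $\mu(B)=0$. By Lemma 4.2, therefore,
$$B\subset W^s(0)\cup W^s(\gamma_1)\cup\dots\cup W^s(\gamma_l),$$
where each $\gamma_i$ is a periodic orbit meeting $B$. If $\gamma_i$ were not resonant, then every $f$-orbit on it would be dense in it. This would give $\gamma_i\subset B$, contrary to Lemma 4.3. So each $\gamma_i$ is resonant.

Let $(u,e,s)\in X_h$. By symmetry, both $u$ and $u+se$ lie in $B$. If neither lies in any $W^s(\gamma_i)$, then both lie in $W^s(0)$, and Lemma 4.5 gives $(u,e,s)\in X_0$. A compact forward invariant set containing no $\gamma_i$ meets no $W^s(\gamma_i)$. On such a set every invisible error therefore decays like $e^{-bt}$. This proves (i).

By (i), each $h\in E$ is resonant with a periodic orbit, so $E$ is countable. By Properties 3.2(1) and (2), the set
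$$\{(w,h)\in X\times(0,h_1]:\ w\in X_h\setminus X_0\}$$
is bounded and subanalytic. Its projection $E\cap(0,h_1]$ is a finite union of points and intervals. Being countable, it is finite. This proves (ii).

If $h\notin E$, then $X_h=X_0$, so $h$ is admissible and (iii) follows. By Property 3.2(1), the equations $H\delta_{kh}=0$ with $k\le N$ already define $X_h$ when $N$ is large. Part (iv) now follows from (4.1), since $\Lambda$ contains only one point of the $z$-axis. ∎

We turn to the supporting lemmas. The first says that a locally connected invariant null set can carry only very simple dynamics.

**Lemma 4.2.** *Let $S\subset U$ be compact and locally connected, with $f(S)\subset S$ and $\mu(S)=0$. Then only finitely many periodic orbits meet $S$, and the orbit of each point of $S$ converges to one of them or to the origin.*

*Proof.* We first show that $S\cap\mathcal G=\emptyset$. Suppose that $u\in S\cap\mathcal G$, and let $\sigma$ be a limit of the empirical measures of its $f$-orbit. Then $\sigma(S)=1$ and
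$$\frac1h\int_0^h(\Psi_t)_*\sigma\,dt=\mu .$$
Each $(\Psi_t)_*\sigma$ is $f$-invariant, and $\mu$ is $f$-ergodic. Hence $(\Psi_t)_*\sigma=\mu$ for almost every $t$, so $\sigma=\mu$. This contradicts $\mu(S)=0$.

Let $p\in S\cap\Lambda$ with $p\ne0$. Choose a short curve $c$ through $p$ such that the disk $(\theta,\tau)\mapsto\Psi_\tau(c(\theta))$ is tangent to $E^{cu}$ at $p$. Project a small open neighbourhood $\mathcal N$ of $p$ onto this disk along the leaves of Property 2.1(2), and record the coordinate $\theta$. This gives a continuous function $\pi:\mathcal N\to\mathbb R$ such that
$$\pi(u)=\pi(u')\ \Longrightarrow\ |\Psi_{t+\tau}u'-\Psi_tu|\to0\text{ exponentially, for some }|\tau|\le1.\tag{4.2}$$

Let $S_p\subset\mathcal N$ be a connected neighbourhood of $p$ in $S$. We claim that $\pi$ is constant on $S_p$. Otherwise $\pi(S_p)$ contains an open interval. The preimage of this interval is open and nonempty, so it meets $\mathcal G$ by Property 2.1(3). By (4.2), any point with the same value of $\pi$ as a point of $\mathcal G$ is itself in $\mathcal G$. Thus $S_p$ meets $\mathcal G$, a contradiction.

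Now let $u\in S\setminus W^s(0)$. Its $f$-orbit accumulates at some nonzero $p\in S\cap\Lambda$. Choose $k<l$ with $f^ku,f^lu\in S_p$ and $(l-k)h>1$. By (4.2), there is a $T>0$ such that $|\Psi_{t+T}u-\Psi_tu|$ decays exponentially. So $\Psi_{jT}u$ is a Cauchy sequence, and its limit is fixed by $\Psi_T$. The orbit of $u$ converges to the orbit of this limit, which contains $p$. Since $p$ is not an equilibrium, that orbit is periodic, and it meets $S$.

Finally, suppose that infinitely many periodic orbits meet $S$. The origin is hyperbolic, so any $f$-orbit which stays in a sufficiently small ball about it converges to it. Each of our periodic orbits therefore contains a point of $S$ outside that ball. These points accumulate at some nonzero $p\in S\cap\Lambda$. Two of them, on different periodic orbits, then lie in $S_p$. This contradicts (4.2). ∎

**Lemma 4.3.** *Let $\sigma$ be either $\mu$ or the flow-invariant measure on a periodic orbit in $\Lambda$ which is not resonant with $h$. Then $\sigma(B)=0$.*

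*Proof.* In both cases $\sigma$ is flow-invariant and $f$-ergodic, and it gives no mass to the origin. Suppose that $\sigma(B)>0$. Choose $u\in B$ whose $f$-orbit equidistributes to $\sigma$, and lift it to a point of $X_h$. A limit of the empirical measures of this point has $u$-marginal $\sigma$. So do almost all of its ergodic components. Let $\hat\nu$ be one of them.

*The case $s=0$.* Here $K_h(u)\ne\{0\}$ for $\sigma$-almost every $u$. The three Lyapunov exponents are distinct. By Property 3.2(4) and ergodicity, $K_h(u)$ contains one of the Oseledets lines $E^i(u)$, with $i$ fixed. Hence $HE^i=0$ almost everywhere.

Both $\sigma$ and $E^i$ are invariant under the flow. By Fubini's theorem and continuity, almost every $u$ has $HD\Psi_t(u)E^i(u)=0$ for all $t\ge0$. By (4.1), such a $u$ lies on the $z$-axis, and so it is the origin. This is a contradiction.

*The case $s>0$.* We obtain an $(f\times f)$-ergodic measure $\nu$ on $\Lambda\times\Lambda$ with first marginal $\sigma$, such that $u\ne u'$ and $x(u)=x(u')$ almost everywhere. Let $\mathcal I$ be the ideal of analytic functions on $\mathbb R^6$ vanishing on $\operatorname{supp}\nu$. Its zero set $Y$ in $U\times U$ is compact and subanalytic. For $(u,u')\in Y$ put
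$$T(u,u')=\bigcap_{\varphi\in\mathcal I}\ker d\varphi(u,u').$$
Composition with $f\times f$ preserves $\mathcal I$, so $Df\times Df$ maps the family $T$ into itself.

Let $G\subset Y$ be the Borel set on which $T(u,u')$ contains no vector with first component $F(u)$. For fixed $u\in\Lambda$, apply Property 3.2(3) to
$$\{(u',t)\in U\times[0,1]:(\Psi_tu,u')\in Y\}.$$
Velocities of curves in $Y$ belong to $T$. Hence $\Psi_tu$ lies in the first projection of $G$ for only finitely many $t\in[0,1]$. By flow invariance and Fubini's theorem, the projection of every compact subset of $G$ is $\sigma$-null. Thus $\nu(G)=0$.

The zero Oseledets space of $Df\times Df$ is $\mathbb RF(u)\times\mathbb RF(u')$. By Property 3.2(4), the set
$$\{c\in\mathbb R:\ (F(u),cF(u'))\in T(u,u')\}$$
is therefore nonempty almost everywhere. It is either a point or all of $\mathbb R$, and it is invariant under $f\times f$. By ergodicity, a single number $c$ belongs to it almost everywhere.

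Let $V_c$ be the vector field $(F(u),cF(u'))$. For $\varphi\in\mathcal I$, the function $V_c\varphi$ vanishes $\nu$-almost everywhere, so it belongs to $\mathcal I$. Starting from $\varphi=x(u)-x(u')$ and iterating, we conclude by analyticity that
$$x(\Psi_tu)=x(\Psi_{ct}u')\qquad\text{for all }t\in\mathbb R\text{ and }(u,u')\in\operatorname{supp}\nu.$$

If $\sigma=\mu$, then almost every orbit is dense in $\Lambda$. Such an orbit meets $\{x=0\}$, because $x$ takes both signs on the unstable manifold of the origin. Otherwise the orbit of $u$ is periodic. In either case Lemma 4.4 gives $u=u'$ almost everywhere, a contradiction. ∎

**Lemma 4.4.** *Let $u,u'\in\Lambda$ with $u\ne0$, and suppose that the orbit of $u$ is periodic or meets $\{x=0\}$. If $x(\Psi_tu)=x(\Psi_{ct}u')$ for all $t\in\mathbb R$, then $c=1$ and $u=u'$.*

*Proof.* The function $x(t)=x(\Psi_tu)$ is not constant, since otherwise $u$ would be an equilibrium or lie on the $z$-axis. So $c\ne0$. By (4.1), it suffices to prove that $c=1$.

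Eliminating $y$ from (2.1) gives
$$\ddot x+(\alpha+1)\dot x=\alpha x(r-1-z).\tag{4.3}$$
At a zero of $x$ we have $\dot x\ne0$, because the orbit avoids the $z$-axis. Hence $\ddot x/\dot x=-(\alpha+1)$ there. The same identity for the orbit of $u'$ gives $\ddot x/\dot x=-c(\alpha+1)$. Thus $c=1$ if $x$ has a zero.

Suppose instead that $x$ is periodic and has no zero. Put $g=\log|x|$ and $A=\alpha+1+b$. Solving (4.3) for $z$ and substituting into the last equation of (2.1) gives
$$\Bigl[g'''+2g'g''+\bigl(b(\alpha+1)+e^{2g}\bigr)g'\Bigr]+\Bigl[Ag''+b(g')^2+\alpha e^{2g}-\alpha b(r-1)\Bigr]=0.\tag{4.4}$$
Averaging over a period, we obtain
$$b\langle(g')^2\rangle+\alpha\langle e^{2g}\rangle=\alpha b(r-1).$$
The function $g(t/c)$ also solves (4.4), and $\langle(g')^2\rangle>0$. Hence $c^2=1$.

If $c=-1$, then both brackets in (4.4) vanish, because time reversal changes the sign of the first and preserves the second. Differentiating the second gives
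$$Ag'''+2bg'g''+2\alpha e^{2g}g'=0.\tag{4.5}$$
Eliminate $g'''$ using the first bracket, and divide by $g'$, whose zeros are isolated. The result is
$$2(\alpha+1)g''+(A-2\alpha)e^{2g}+Ab(\alpha+1)=0.$$
Differentiating again shows that $g'''$ is a constant multiple of $e^{2g}g'$. By (4.5), $g''$ is then a constant multiple of $e^{2g}$. This is impossible for a nonconstant periodic function. ∎

**Lemma 4.5.** *If $w=(u,e,s)\in X_h$ and both $u$ and $u+se$ lie in $W^s(0)$, then $w\in X_0$.*

*Proof.* Suppose first that $s=0$ and that $e$ is transverse to $W^s(0)$. By the inclination lemma, the direction of $\delta_t(w)$ approaches that of the unstable eigenvector $(\alpha,\alpha+\lambda_+,0)$. Then $H\delta_{kh}(w)\ne0$ for large $k$, contrary to $w\in X_h$. So either $s>0$, or $e$ is tangent to $W^s(0)$.

The local stable manifold is analytic. The flow on it has eigenvalues $-b$ and $\lambda_-$, and $|\lambda_-|/b$ lies strictly between $8$ and $9$. There is no resonance, so by Poincaré's theorem this flow is analytically linearizable. Expand $x$ as a power series in the linearizing coordinates. For large $t$ we obtain an absolutely convergent expansion
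$$H\delta_t(w)=\sum_j a_je^{-\kappa_jt},\qquad \kappa_1<\kappa_2<\cdots\to\infty,$$
with real coefficients and exponents. If some $a_j$ were nonzero, the first such term would dominate, and $H\delta_t(w)$ would have no large zeros. But it vanishes at every $t=kh$. Hence it vanishes for all large $t$ and, by analyticity, for all $t\ge0$. ∎

## 5. Examples

### 5.1. Exceptional Intervals

The exceptional sets in Theorems 3.3 and 4.1 cannot be removed by choosing a better filter.

**Proposition 5.1.** *Suppose that the observation is scalar and that $U$ contains a periodic orbit of least period $T$. If $h$ is a positive integer multiple of $T/2$, then there is a $\kappa>0$ such that every estimator $m_k$ based on the data satisfies*
$$\sup_{v_0\in U}\mathbb E|m_k-v_k|^2\ge\kappa\qquad\text{for all }k\text{ and all }\epsilon\ge0.$$

*Proof.* Let $\gamma(t)$ be the periodic solution. If $h$ is a multiple of $T$, choose two distinct points of the orbit with the same value of $H$. Both are fixed by $f$.

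If $h$ is an odd multiple of $T/2$, note that $H\gamma(t+T/2)-H\gamma(t)$ is negated by the shift $t\mapsto t+T/2$. It therefore has a zero $t_0$. The points $\gamma(t_0)$ and $\gamma(t_0+T/2)$ have the same value of $H$, and $f$ exchanges them.

In both cases, two signals at a constant distance $\Delta>0$ produce data with the same law. For one of them the mean square error is at least $\Delta^2/4$. ∎

For the Lorenz model, $E$ is consequently an infinite sequence tending to infinity.

### 5.2. The Role of Hyperbolicity

Consider $\ddot x=-x-x^3$ on a closed annulus between two positive energy levels, with $x$ observed. Continuous observations determine both the state and any tangent vector, so $X_0$ is empty. The period varies with the energy, however. By Proposition 5.1, accurate filtering is impossible for a whole interval of $h$. Thus the hyperbolicity assumption cannot be dropped from Theorem 3.3.

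### 5.3. Comparison with 3DVAR

Take the filter of [16] with $\epsilon=0$, and let the signal rest at the origin of (2.1). The linearized error map is
$$\operatorname{diag}\Bigl(\frac\eta{1+\eta},1,1\Bigr)e^{hDF(0)}.$$
Its entries are nonnegative, and its middle diagonal entry is
$$\frac{(\lambda_++\alpha)e^{\lambda_+h}-(\lambda_-+\alpha)e^{\lambda_-h}}{\lambda_+-\lambda_-}.$$
This function of $h$ is convex, equals $1$ at $h=0$ and exceeds $1.003$ at $h=0.01$. So the spectral radius exceeds $1$ for every $h\ge0.01$ and every $\eta$. No amount of inflation extends the contraction estimate of [16] to this range, whereas Theorem 4.1 covers all of it apart from a discrete set.

## 6. Conclusions

For analytic flows with hyperbolic ergodic measures on a compact subanalytic trapping region, detectability in continuous time implies accurate filtering at every observation interval outside a discrete set. For the classical Lorenz attractor observed through $x$, the only obstruction is resonance with a periodic orbit.

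The results have three limitations. First, $N$ and $\eta_c$ come from compactness arguments, and we have no bounds on their dependence on $h$. Nor do we determine which resonances, beyond multiples of half periods, belong to $E$. Second, the filter (2.2) requires a global minimization, and we make no claim about its cost. Third, Theorem 4.1 concerns the classical parameters and signals in the basin of $\Lambda$, whereas the small-$h$ theorem of [16] covers a range of parameters and the whole global attractor.

Quantitative bounds on the window length would be a natural next step. Another would be to replace hyperbolicity by a condition which excludes the shear in (3.5) and can be checked for Lorenz '96 or the Navier–Stokes equations.

## References

[1] D. Aeyels, Generic observability of differentiable systems, *SIAM J. Control Optim.* 19 (1981).

[2] S. Ammar and J.-C. Vivalda, On the preservation of observability under sampling, *Systems Control Lett.* 52 (2004).

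[3] V. Araújo and I. Melbourne, Exponential decay of correlations for nonuniformly hyperbolic flows with a $C^{1+\alpha}$ stable foliation, including the classical Lorenz attractor, *Ann. Henri Poincaré* 17 (2016). arXiv:1504.04316.

[4] V. Araújo and I. Melbourne, Existence and smoothness of the stable foliation for sectional hyperbolic attractors, *Bull. Lond. Math. Soc.* 49 (2017). arXiv:1604.06924.

[5] V. Araújo and M. J. Pacifico, *Three-Dimensional Flows*, Springer, 2010.

[6] V. Araújo, M. J. Pacifico, E. R. Pujals and M. Viana, Singular-hyperbolic attractors are chaotic, *Trans. Amer. Math. Soc.* 361 (2009). arXiv:math/0511352.

[7] L. Arnold, *Random Dynamical Systems*, Springer, 1998.

[8] E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* 67 (1988).

[9] C. E. A. Brett, K. F. Lam, K. J. H. Law, D. S. McCormick, M. R. Scott and A. M. Stuart, Accuracy and stability of filters for dissipative PDEs, *Physica D* 245 (2013).

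[10] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).

[11] J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, *Invent. Math.* 4 (1967).

[12] K. Hayden, E. Olson and E. S. Titi, Discrete data assimilation in the Lorenz and 2D Navier–Stokes equations, *Physica D* 240 (2011).

[13] N. Jiang, W. Layton, N. Nechingal Raghunathan and T. Yang, Data assimilation with infrequent, sparse observations and moderate parameters, arXiv:2609.06901.

[14] R. E. Kalman, Y. C. Ho and K. S. Narendra, Controllability of linear dynamical systems, *Contrib. Differential Equations* 1 (1963).

[15] K. J. H. Law, D. Sanz-Alonso, A. Shukla and A. M. Stuart, Filter accuracy for the Lorenz 96 model: fixed versus adaptive observation operators, *Physica D* 325 (2016).

[16] K. J. H. Law, A. Shukla and A. M. Stuart, Analysis of the 3DVAR filter for the partially observed Lorenz '63 model, *Discrete Contin. Dyn. Syst.* 34 (2014). arXiv:1212.4923.

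[17] R. N. Miller, M. Ghil and F. Gauthiez, Advanced data assimilation in strongly nonlinear dynamical systems, *J. Atmos. Sci.* 51 (1994).

[18] C. A. Morales, M. J. Pacifico and E. R. Pujals, Robust transitive singular sets for 3-flows are partially hyperbolic attractors or repellers, *Ann. of Math.* 160 (2004).

[19] R. Navarrete and D. Viswanath, Delay embedding of periodic orbits using a fixed observation function, arXiv:1710.00128; Prevalence of delay embeddings with a fixed observation function, arXiv:1806.07529.

[20] D. Paulin, A. Jasra, D. Crisan and A. Beskos, On concentration properties of partially observed chaotic systems, *Adv. Appl. Probab.* 50 (2018). arXiv:1608.08348.

[21] C. V. Rao, J. B. Rawlings and D. Q. Mayne, Constrained state estimation for nonlinear discrete-time systems: stability and moving horizon approximations, *IEEE Trans. Automat. Control* 48 (2003).

[22] D. Sanz-Alonso and A. M. Stuart, Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems, *SIAM/ASA J. Uncertain. Quantif.* 3 (2015).

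[23] D. Sanz-Alonso and N. Waniorek, Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems, arXiv:2412.14318.

[24] T. Sauer, J. A. Yorke and M. Casdagli, Embedology, *J. Stat. Phys.* 65 (1991).

[25] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger and M. A. Müller, A Lyapunov function for robust stability of moving horizon estimation, *IEEE Trans. Automat. Control* 68 (2023).

[26] E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, *J. Nonlinear Sci.* 12 (2002).

[27] F. Takens, Detecting strange attractors in turbulence, *Lecture Notes in Math.* 898, Springer, 1981.

[28] W. Tucker, A rigorous ODE solver and Smale's 14th problem, *Found. Comput. Math.* 2 (2002).
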